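# A Curvature Dichotomy for Approximate Formulations of Implication Polytopes of Bivariate Analytic Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

When the three variables of a constraint $\xi=f(s,t)$ are discretized into $\alpha$ equal intervals each, the feasible interval selections span an implication polytope with $\Theta(\alpha^2)$ vertices. Its cutting planes are currently separated by a linear program of quadratic size. We determine for which real-analytic functions $f$, depending on both variables, the exponent two can be lowered if a small error is allowed. If $f$ is not locally of the form $g(u(s)+v(t))$, we construct a linear relaxation with $O(\alpha^{2-c})$ variables, constraints and nonzeros, where $c=c(f)>0$. It satisfies every valid inequality with coefficients in $[-1,1]$ up to an error of $\alpha^{-c}$. If $f$ has this form, as sums and products do, then every linear relaxation with a fixed error below one needs $\alpha^{2-o(1)}$ inequalities. In both cases, $\alpha^{5/3-o(1)}$ inequalities are necessary. The construction uses the curvature of $f$ to show that each valid inequality is nearly trivial on most of the grid, and an expander to share the remaining constraints among different parts of the grid.

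**Keywords:** Piecewise-Linear Approximations, Bipartite Implication Polytope, Extended Formulations, Cutting Planes, Elekes–Rónyai Theorem, Expander Graphs

## 1 Introduction

Piecewise-linear (PWL) relaxations turn mixed-integer nonlinear programs into mixed-integer linear ones by letting binary variables select an interval for each continuous variable. A constraint $\xi=f(s,t)$ couples three such selections. The convex hull of the compatible selections is a set-valued version of the bipartite implication polytope of Burlacu, Gemander and Kuen [7]. Braun, Burlacu, Kuen and Rolsing [6] introduced this version and its multipartite generalization, and showed that the resulting cuts shorten solution times considerably.

With $\alpha$ intervals per variable, the separation LP of [6] has $\Theta(\alpha^2)$ constraints, whatever the function is. Its authors therefore look for structure in particular nonlinearities, and they propose the search for simpler descriptions as future work. This raises a basic question: for which functions can a substantially smaller linear program capture essentially all implication cuts?

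Small and strong PWL formulations are the subject of a large literature [17, 20]. The standard bivariate models keep continuous variables for every grid point or cell. He and Tawarmalani [16] need far fewer for suitably structured composite functions, but they do not convexify the interval selection of the output. The general tool for disjunctions is the formulation of Balas [3], whose size cannot be improved in the worst case [11]. Faster optimization algorithms do not settle the question either. For a sum, linear optimization over the implication polytope reduces to min-plus convolution, which was recently solved in truly subquadratic time for polynomially bounded integers [1]. We will see that this speedup has no counterpart among formulations.

The relevant structure comes from another field. Elekes and Rónyai [13] proved that a polynomial expands finite Cartesian products unless it is a sum or a product up to univariate substitutions. For analytic functions, the exceptions are those of the local form $g(u(s)+v(t))$, and they are recognized by the vanishing of a curvature [18, 19]. Christ [10] showed that this curvature has a smoothing effect. We are not aware of an earlier use of it in polyhedral theory.

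**Contribution.** We consider equidistant breakpoints and real-analytic functions that depend on both variables. We call such a function *flat* if it has the exceptional form and *curved* otherwise. The error of a relaxation is the largest violation of a valid inequality with coefficients in $[-1,1]$. Our main result is that, for any fixed error between zero and one, truly subquadratic linear relaxations exist if and only if the function is curved. For example, $s^2+st$ admits them and $st$ does not.

For curved functions we obtain size $O(\alpha^{2-c})$ and error $\alpha^{-c}$, with a small constant $c>0$ depending on $f$. Suppose in addition that the curvature and the first derivatives vanish nowhere, and that the output may be off by a bounded number of intervals. Then size $O(\alpha^{43/22}\log^2\alpha)$ suffices for any fixed error.

For flat functions, $\alpha^{2-o(1)}$ inequalities are needed to make any constant progress on the simplest implication cuts. For all functions under consideration, $\alpha^{5/3-o(1)}$ inequalities are needed. Both lower bounds allow arbitrary auxiliary variables and coefficients, as well as the output tolerance just mentioned.

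**Structure of the Paper.** Section 2 defines the polytopes and the curvature. Section 3 shows that valid inequalities of curved functions are nearly trivial on most small boxes. Section 4 turns this into subquadratic formulations. Section 5 proves the lower bounds and the dichotomy, and Section 6 lists open questions. The analytic estimate behind Section 3 is proved in Appendix A.

## 2 Implication Polytopes of Analytic Functions

In this section, we fix the polytopes and our measure of relaxation quality. We then introduce the two classes of functions.

### 2.1 Definition

Throughout, $f:[0,1]^2\to[0,1]$ is real-analytic on a connected neighborhood of the square, and neither $f_s$ nor $f_t$ vanishes identically. Other variable bounds reduce to these by affine rescaling. Unless stated otherwise, implicit constants depend only on $f$ and on the tolerance $K$ below, and $\alpha$ is large.

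Put $h=1/\alpha$ and $I_j=[(j-1)h,jh]$ for $j\in[\alpha]$. Following [6], but with closed intervals, we define the relation mapping
$$\Phi(j_1,j_2):=\{l\in[\alpha] : f(I_{j_1}\times I_{j_2})\cap I_l\neq\emptyset\}.$$
For an integer $K\ge0$, let $E_K$ be the set of triples $\mathbf j=(j_1,j_2,j_3)\in[\alpha]^3$ such that $j_3$ is within distance $K$ of $\Phi(j_1,j_2)$. We collect the selection variables in
$$\mathbf z=(\mathbf z^1,\mathbf z^2,\mathbf z^3)=(\mathbf x^1,\mathbf x^2,\mathbf y)\in\mathbb R^{3\alpha}$$
and set
$$\mathbf v_{\mathbf j}:=(\mathbf e_{j_1},\mathbf e_{j_2},\mathbf e_{j_3}),\qquad P_K:=\operatorname{conv}\{\mathbf v_{\mathbf j}:\mathbf j\in E_K\}.$$
Thus $P_0$ is the set implication polytope $P^S(\Phi)$ of [6], and $P_K$ allows outward rounding by $K$ intervals. Since $f$ is Lipschitz, both have $\Theta(\alpha^2)$ vertices.

**Definition 1.** *A* linear relaxation *is a system of linear equations and inequalities in $\mathbf z$ and auxiliary variables whose projection $Q$ onto $\mathbf z$ contains $P_0$. Its* size *is the total number of variables, constraints and nonzero coefficients. It is* $\epsilon$-tight for $P_K$ *if*
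$$\max_{\mathbf z\in Q}\mathbf w^\top\mathbf z\le\max_{\mathbf z\in P_K}\mathbf w^\top\mathbf z+\epsilon\qquad\text{for all }\mathbf w\in[-1,1]^{3\alpha}.$$

By duality, this says that each point of $Q$ has $\ell_1$-distance at most $\epsilon$ from $P_K$. The normalization covers all cuts produced by the separation LP of [6].

We call sets $A_1,A_2,A_3\subseteq[\alpha]$ a *$K$-free triple* if $A_1\times A_2\times A_3$ is disjoint from $E_K$. Such a triple gives the *block inequality*
$$\sum_{j\in A_1}x^1_j+\sum_{j\in A_2}x^2_j+\sum_{l\in A_3}y_l\le2,\tag{1}$$
which is valid for $P_K$. Up to the multiple-choice equations, the corner and stripe inequalities of [6] are of this type. The multiple-choice equations and nonnegativity alone limit the violation of (1) to one.

### 2.2 Flat and Curved Functions

Where $f_sf_t\ne0$, define
$$\phi:=\log|f_s/f_t|,\qquad \kappa:=\partial_s\partial_t\phi .$$
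Up to normalization, $\kappa$ is the Blaschke curvature of the level curves of $s$, $t$ and $f$; see [10, 19]. The function $H:=f_s^3f_t^3\kappa$ extends analytically to the whole square, because
$$H=f_sf_t\big[f_t^2(f_sf_{sst}-f_{ss}f_{st})-f_s^2(f_tf_{stt}-f_{st}f_{tt})\big].$$

**Definition 2.** *The function $f$ is* flat *if $H$ vanishes identically, and* curved *otherwise. It is* strongly curved *if $H$ has no zero in $[0,1]^2$.*

The following criterion is classical.

**Lemma 1.** *The function $f$ is flat if and only if $f(s,t)=g(u(s)+v(t))$ on some open square, for analytic $g,u,v$ with nonvanishing derivatives.*

*Proof.* Let $f$ be flat and take a square on which $f_sf_t\neq0$. There $\phi$ is a sum of univariate functions, so $f_s/f_t=u'(s)/v'(t)$ with $u',v'$ nowhere zero. In the coordinates $(u,v)$ the two partial derivatives of $f$ agree, so $f$ depends only on $u+v$. Conversely, such a representation gives $f_s/f_t=u'/v'$. Hence $H$ vanishes on an open set, and therefore everywhere. □

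**Example 1.** On $[1,2]^2$, the functions $s+t$, $st$, $s/t$, $s^t$ and $\sqrt{s^2+t^2}$ are flat. For $s^2+st$ we have $\kappa=-2/(2s+t)^2$, so this function is strongly curved. The function $s^2+st+t^2$ is curved, but its curvature vanishes on the diagonal.

## 3 Local Structure of Valid Inequalities

We now show that, for a curved function, each valid inequality depends on the details of $\Phi$ only on a small part of the grid.

Fix an integer $1\le m\le\alpha^{1/4}$ and split $[\alpha]$ into *groups* of $m$ consecutive indices, the last one possibly shorter. A *box* is a product $W=U_1\times U_2$ of two groups. We let $U_3$ be the union of the sets $\Phi(j_1,j_2)$ over $W$, so that $|U_3|=O(m)$. We write $U_i(W)$ when the box needs to be specified. A triple $(A_1,A_2,A_3)$ *meets* $W$ if $A_i\cap U_i(W)\ne\emptyset$ for all $i\in[3]$.

**Example 2.** Let $f=(s+t)/2$. Let $A_1=A_2$ consist of the multiples of $8$, and let $A_3$ consist of the indices congruent to $2$ modulo $4$. This triple is $0$-free, yet it meets every full box once $m\ge8$.

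Curvature excludes this behavior.

**Theorem 1.** *If $f$ is curved, there is $\delta=\delta(f)\in(0,1]$ such that every $0$-free triple meets $O(\alpha^{2-\delta})$ boxes. If $f$ is strongly curved, every $0$-free triple meets $O(m^{-1/4}\alpha^{15/8}\log\alpha)$ boxes.*

*Proof.* See Appendix A. □

The smoothing phenomenon behind Theorem 1 is due to Christ [10], and related explicit Sobolev estimates appear in [18]. Our proof follows Christ's scheme of local Fourier analysis and sublevel sets. We give it in full because we need to control both the dependence on $m$ and the zeros of $H$.

From now until the end of Section 4.2, let $1/\epsilon\ge2$ be an integer. Given $K$ and an objective $\mathbf w=(\mathbf w^1,\mathbf w^2,\mathbf w^3)\in[-1,1]^{3\alpha}$, write $\mathrm{opt}:=\max_{P_K}\mathbf w^\top\mathbf z$. A box $W$ is *critical* if
$$\sum_{i\in[3]}\max_{j\in U_i(W)}w^i_j>\mathrm{opt}+\epsilon .$$
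On any other box, the inequality $\mathbf w^\top\mathbf z\le\mathrm{opt}+\epsilon$ holds even if the three indices are chosen independently of each other.

**Corollary 1.** *If every $0$-free triple meets at most $k_0$ boxes, then every objective has at most $25k_0/\epsilon^2$ critical boxes.*

*Proof.* For a critical box, round the first two maxima down to multiples $b_1,b_2$ of $\epsilon/2$. The sets
$$A_1=\{j:w^1_j\ge b_1\},\quad A_2=\{j:w^2_j\ge b_2\},\quad A_3=\{l:w^3_l>\mathrm{opt}-b_1-b_2\}$$
form a $0$-free triple, and this triple meets the box. There are at most $(5/\epsilon)^2$ pairs $(b_1,b_2)$. □

## 4 Subquadratic Formulations for Curved Functions

For a single objective, it would suffice to model the critical boxes in detail. A formulation, however, has to be fixed before the objective is known. We therefore add up the variables of many similar boxes and impose a detailed model only on the sums.

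### 4.1 Templates and Bundles

We first make the similarity of boxes precise.

**Definition 3.** *A* template *is a finite set $T\subset\mathbb Z^3$. It* fits *a box $W$ with tolerance $K$ if there are maps $\pi_i^W:U_i(W)\to\mathbb Z$ such that, for all $\mathbf j\in U_1\times U_2\times U_3$,*
$$\mathbf j\in E_0\ \Longrightarrow\ \big(\pi^W_1(j_1),\pi^W_2(j_2),\pi^W_3(j_3)\big)\in T\ \Longrightarrow\ \mathbf j\in E_K .$$

We use two known facts to count templates. First, the real field with restricted analytic functions, $\mathbb R_{\mathrm{an}}$, is o-minimal [12]. Second, for a fixed definable family of subsets of $\mathbb R^d$ in an o-minimal structure, the points of $\mathbb R^d$ realize only $O(N^d)$ membership patterns in any $N$ sets of the family [2, Theorem 1.1].

**Lemma 2.** *(i) There are $O(m^{10})$ templates, with $O(m^2)$ elements each, such that every box is fitted by one of them with tolerance $0$.*

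*(ii) For a constant $K=K(f)$, a single template with $O(m^2)$ elements fits all boxes with tolerance $K$.*

*Proof.* For a box $W$, let $o_i=\min U_i$.

(i) Put $\pi_i(j)=j-o_i$, and let $T$ be the image of $E_0\cap(U_1\times U_2\times U_3)$. Let $S_{\mathbf n,h}$ be the set of all $\mathbf r\in\mathbb R^3$ for which the cube $\mathbf r+h\mathbf n+[-h,0]^3$ intersects the graph of $f$ over $[0,1]^2$. These sets form a definable family in $\mathbb R_{\mathrm{an}}$.

An integer vector $\mathbf n$ lies in $T$ exactly if $0\le n_i<|U_i|$ for all $i$ and $h\mathbf o\in S_{\mathbf n,h}$. Only $O(m^3)$ vectors $\mathbf n$ are relevant, so there are $O(m^9)$ membership patterns. The triple $(|U_1|,|U_2|,|U_3|)$ takes $O(m)$ values.

(ii) Let $(\sigma_1,\sigma_2)=\nabla f(ho_1,ho_2)$ and put
$$\pi_i(j)=\lfloor\sigma_i(j-o_i)\rfloor\quad(i=1,2),\qquad \pi_3(l)=l-\lfloor\alpha f(ho_1,ho_2)\rfloor .$$
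All these values are $O(m)$. Since $m^2=O(\alpha)$, Taylor's theorem gives
$$\pi_1(j_1)+\pi_2(j_2)-\pi_3(j_3)=\alpha f(hj_1,hj_2)-j_3+O(1).$$
The right-hand side is bounded on $E_0$. Conversely, a bound on it limits the distance from $j_3$ to $\Phi(j_1,j_2)$. For suitable constants $K_0$ and $K$, we can therefore take
$$T=\{\mathbf n\in\mathbb Z^3:\|\mathbf n\|_\infty\le K_0m,\ |n_1+n_2-n_3|\le K_0\}.\qquad\square$$

Next, we choose which boxes to add up. Sums along an expander are a familiar device in sparse recovery [5]. The ownership argument below adapts the matching construction of Feldman et al. [14] for LP decoding.

**Lemma 3.** *Let $k\in\mathbb N$, let $L=\lceil\ln(4\alpha^2)\rceil/\epsilon$, and let $\mathcal W$ be a set of boxes. There is an indexed family of $16kL/\epsilon$ subsets of $\mathcal W$, called* bundles, *such that each box lies in exactly $L$ bundles and the following holds. For every $\mathcal C\subseteq\mathcal W$ with $|\mathcal C|\le k$, each $W\in\mathcal C$ can be made the owner of $(1-\epsilon)L$ bundles containing it, in such a way that*

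- *no bundle has two owners, and*
- *each box of $\mathcal W$ lies in at most $2\epsilon L$ bundles owned by other boxes.*

*Proof.* In each of $L$ rounds, let every box join one of $16k/\epsilon$ new bundles, uniformly and independently. Consider a set of $n\le2k$ boxes and reveal its $Ln$ choices one at a time. Each choice repeats an earlier bundle with conditional probability at most $\epsilon/8$. The probability of at least $\epsilon Ln$ repetitions is thus at most
$$\binom{Ln}{\epsilon Ln}(\epsilon/8)^{\epsilon Ln}\le(e/8)^{\epsilon Ln}\le(4\alpha^2)^{-n}.$$
By a union bound, with probability at least $2/3$,
$$\text{any $n\le2k$ boxes together lie in at least $(1-\epsilon)Ln$ bundles.}\tag{2}$$
Fix such an outcome.

Starting from $\mathcal C'=\mathcal C$, repeatedly add to $\mathcal C'$ a box for which more than $2\epsilon L$ of its bundles already intersect $\mathcal C'$. After $k$ additions, the number of bundles intersecting $\mathcal C'$ would be less than
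$$L|\mathcal C|+(1-2\epsilon)Lk\le(1-\epsilon)L(|\mathcal C|+k),$$
contrary to (2). So the process stops with $|\mathcal C'|\le2k$.

By (2) and Hall's theorem, we can give each box of $\mathcal C'$ exactly $(1-\epsilon)L$ of its bundles, without giving any bundle twice. A box in $\mathcal C'$ then lies in at most $\epsilon L$ bundles owned by others. A box outside $\mathcal C'$ lies in at most $2\epsilon L$ owned bundles, by the stopping rule. Finally, discard the owners outside $\mathcal C$. □

### 4.2 The Bundle Formulation

Assign to each box a template that fits it with tolerance $K$. For each template $T$, apply Lemma 3 to the boxes assigned to it. Let $T_i$ be the projection of $T$ onto coordinate $i$. Every index in $U_i(W)$ occurs in a triple of $E_0$ over $W$, so $\pi^W_i$ takes values in $T_i$.

Each box $W$ receives a weight $\mu_W$ and local selection variables $z^{W,i}_j$ for $j\in U_i(W)$. Each bundle $X$ with template $T$ receives variables $\lambda^X_{\mathbf n}$ for $\mathbf n\in T$. The *bundle formulation* is

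$$z^i_j=\sum_{W:\,j\in U_i(W)}z^{W,i}_j\qquad\text{for all } i\in[3],\ j\in[\alpha],\tag{3a}$$

$$\sum_{j\in U_i(W)}z^{W,i}_j=\mu_W\qquad\text{for all } W,\ i\in[3],\tag{3b}$$

$$\sum_{W\in X}\ \sum_{j:\,\pi_i^W(j)=q}z^{W,i}_j=\sum_{\mathbf n\in T:\,n_i=q}\lambda^X_{\mathbf n}\qquad\text{for all } X,\ i\in[3],\ q\in T_i,\tag{3c}$$

$$\sum_W\mu_W=1,\qquad z^{W,i}_j\ge0,\qquad\lambda^X_{\mathbf n}\ge0.\tag{3d}$$

Without (3c), this is the disjunctive formulation [3] of a union of products of simplices. Constraint (3c) requires the sum over each bundle to be a nonnegative combination of template triples.

**Proposition 1.** *Suppose that $n_T$ templates with $O(m^2)$ elements are used, and that every objective has at most $k$ critical boxes. Then (3) is a linear relaxation that is $73\epsilon$-tight for $P_K$ and has size*
$$O\Big(\Big(\frac{\alpha^2}{\epsilon m}+\frac{n_Tkm^2}{\epsilon^2}\Big)\log\alpha\Big).\tag{4}$$

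*Proof.* There are $O(\alpha^2/m)$ local variables, each occurring in $L+O(1)$ constraints. Each of the $16n_TkL/\epsilon$ bundles contributes another $O(m^2)$ to the size. This gives (4).

To lift a vertex $\mathbf v_{\mathbf j}$ of $P_0$, take the box $W$ containing $(j_1,j_2)$ and set $\mu_W=z^{W,i}_{j_i}=1$. For every bundle $X\ni W$, set $\lambda^X_{\mathbf n}=1$, where $\mathbf n$ is the image of $\mathbf j$ in the template. Set all other auxiliary variables to zero.

Now fix a feasible point of (3) and an objective $\mathbf w$. Put
$$\Delta_W:=\sum_{i,j}w^i_jz^{W,i}_j-\mathrm{opt}\cdot\mu_W,$$
so that $\mathbf w^\top\mathbf z-\mathrm{opt}=\sum_W\Delta_W$. A box that is not critical satisfies $\Delta_W\le\epsilon\mu_W$ by (3b). Together, these boxes contribute at most $\epsilon$.

Let $W$ be critical. We transfer the objective from $W$ to its template $T$ by
$$\tilde w^i_q:=\max\{w^i_j: j\in U_i(W),\ \pi_i^W(j)=q\},$$
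with $\tilde w^i_q:=-5$ if $q$ has no preimage. Then $\sum_i\tilde w^i_{n_i}\le\mathrm{opt}$ for every $\mathbf n\in T$. Indeed, if all three coordinates have preimages, the maximizers form a triple of $E_K$. Otherwise the sum is at most $-3\le\mathrm{opt}$.

For a bundle $X\ni W$, multiply (3c) by $\tilde w^i_q-\mathrm{opt}/3$ and sum over $i$ and $q$. The right-hand side becomes nonpositive. On the left, the terms of $W$ add up to at least $\Delta_W$. The terms of any other box $W'$ add up to at least $-18\mu_{W'}$, since all multipliers are at least $-6$. Hence
$$\Delta_W\le18\sum_{W'\in X\setminus\{W\}}\mu_{W'}.\tag{5}$$

For each template, choose owners as in Lemma 3, with $\mathcal C$ the set of its critical boxes. Average (5) over the bundles owned by $W$, and sum over all critical $W$. Each $\mu_{W'}$ appears at most $2\epsilon L$ times, so
$$\sum_{W\text{ critical}}\Delta_W\le\frac{18\cdot2\epsilon L}{(1-\epsilon)L}\sum_{W'}\mu_{W'}\le72\epsilon.\qquad\square$$

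### 4.3 Size of the Formulation

It remains to choose the parameters.

**Theorem 2.** *(i) If $f$ is curved, there is $c=c(f)>0$ and, for every $\alpha$, a linear relaxation of size $O(\alpha^{2-c})$ that is $\alpha^{-c}$-tight for $P_0$.*

*(ii) If $f$ is strongly curved, there is $K=K(f)$ and, for all $\alpha\ge2$ and $0<\epsilon_0<1$, a linear relaxation of size $O(\epsilon_0^{-4}\alpha^{43/22}\log^2\alpha)$ that is $\epsilon_0$-tight for $P_K$.*

*In both cases, all coefficients lie in $\{0,\pm1\}$.*

*Proof.* For bounded $\alpha$, use convex combinations of the vertices. So let $\alpha$ be large.

(i) Take $\delta$ from Theorem 1 and set $c=\delta/42$, $1/\epsilon=\lceil73\alpha^c\rceil$ and $m=\lceil\alpha^{3c}\rceil$. Corollary 1 gives $k=O(\alpha^{2-40c})$, and Lemma 2(i) gives $n_T=O(\alpha^{30c})$. Both terms of (4) are then $O(\alpha^{2-2c}\log\alpha)$.

(ii) Set $1/\epsilon=\lceil73/\epsilon_0\rceil$ and $m=\lceil\alpha^{1/22}\rceil$. Now $n_T=1$ by Lemma 2(ii), and $k=O(\epsilon^{-2}m^{-1/4}\alpha^{15/8}\log\alpha)$. Both $\alpha^2/m$ and $m^{7/4}\alpha^{15/8}$ are $O(\alpha^{43/22})$. □

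Part (i) yields a valid mixed-integer formulation, because a selection outside $E_0$ violates a block inequality by one. It also yields a subquadratic separation LP. Given a point $\bar{\mathbf z}$, dualize the inner problem in
$$\max_{\mathbf w\in[-1,1]^{3\alpha}}\Big(\mathbf w^\top\bar{\mathbf z}-\max_{\mathbf z\in Q}\mathbf w^\top\mathbf z\Big).$$
The resulting LP has size $O(\alpha^{2-c})$. It returns an inequality that is exactly valid for $P_0$ and whose violation is within $\alpha^{-c}$ of the best possible under this normalization.

**Remark 1.** With a constant tolerance, more than two implying sets always allow a saving. For a smooth function of a fixed number $\gamma$ of variables, the proof of Lemma 2(ii) applies to boxes of side $\lceil\sqrt\alpha\rceil$ and gives the condition $|\pi_1+\dots+\pi_\gamma-\pi_{\gamma+1}|\le K_0$. Within a box, its solutions are the paths of a layered network whose nodes are partial sums and which has $O(\alpha)$ arcs. A unit flow through the union of these networks has size $O(\alpha^{1+\gamma/2})$. This improves on $\alpha^\gamma$ precisely when $\gamma\ge3$.

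## 5 Lower Bounds on the Size of Linear Relaxations

In this section, we show that curvature is necessary for Theorem 2 and that its benefit is limited. Given a small relaxation, we construct a signed combination of vertices that satisfies all of its constraints but violates a block inequality. Signed combinations are a standard tool for such bounds; compare [9].

### 5.1 Sum-Free Sampling

We need three sets without solutions to $p_1+p_2=p_3$ that nevertheless look random to many given measures. As in the version of Behrend's construction by Green and Wolf [15], we pull them back from a torus.

**Lemma 4.** *There is an absolute constant $C_1$ with the following property. Let $0<\epsilon<1$, let $N$ be large in terms of $\epsilon$, and put $S=\exp(C_1\sqrt{\log N})$. Suppose that at most $3N$ finitely supported measures $\nu$ on $\mathbb Z$ are given, each with total mass at most $1$ and atoms at most $1/S$. Then there are $\beta\in(0,\epsilon]$ and $B_1,B_2,B_3\subseteq\mathbb Z$ with $(B_1+B_2)\cap B_3=\emptyset$ and*
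$$|\nu(B_i)/\beta-\nu(\mathbb Z)|\le\epsilon\qquad\text{for all }\nu\text{ and all }i\in[3].$$

*Proof.* Let $M=12^4$ and $\ell=\lceil\sqrt{\log N}\rceil$. Choose an absolute integer $C_0$ with $2(3N)^{1/\ell}(2M)^\ell\le e^{C_0\ell}$. Put $d=(C_0+1)\ell$, and choose $C_1$ so that $S\ge(2M)^{2d}$.

Let $\theta$ be uniform in $[0,1)^d$. With $\Xi=\{1-M,\dots,M-1\}^d$ and $\hat\nu(r)=\sum_n\nu(n)e^{2\pi\mathrm inr}$, define
$$\Sigma_\nu:=\sum_{\mathbf q\in\Xi}|\hat\nu(\mathbf q^\top\theta)|.$$
Expand $\Sigma_\nu^\ell$ as a sum over sequences $\mathbf q_1,\dots,\mathbf q_\ell$.

If $\mathbf q_i$ lies outside the linear span of its predecessors, then $\mathbf q_i^\top\theta$ modulo $1$ is uniform and independent of the earlier values modulo $1$, by orthogonality of characters. By Parseval's identity, its factor has expectation at most $S^{-1/2}$. Otherwise the factor is at most $1$, and there are at most $(2M)^\ell$ choices for $\mathbf q_i$. Therefore
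$$\mathbb E\,\Sigma_\nu^\ell\le\big((2M)^dS^{-1/2}+(2M)^\ell\big)^\ell\le\big(2(2M)^\ell\big)^\ell.$$
Summing over the measures, we can fix $\theta$ such that $\Sigma_\nu\le e^{C_0\ell}$ for all $\nu$.

Give each integer $n$ the *label* $\lfloor Mn\theta\rfloor\bmod M\in\mathbb Z_M^d$, with coordinatewise rounding. The Fejér kernel $\sum_{|q|<M}(1-|q|/M)e^{2\pi\mathrm iqr}$ is nonnegative, and it is at least $M/3$ for $|r|\le1/(2M)$. Bounding the indicator of a label by a product of $d$ shifted kernels shows that each label has $\nu$-mass at most $(3/M)^d\Sigma_\nu$.

Let $\beta=12^{-3d}$. For each $i$, select every label independently with probability $\beta$, and let $B_i$ consist of the integers with a selected label. The label of a sum differs from the sum of the labels by a vector in $\{0,1\}^d$. So $B_1+B_2$ intersects $B_3$ with probability at most $2^dM^{2d}\beta^3=6^{-d}$.

Finally, $\nu(B_i)/\beta$ has mean $\nu(\mathbb Z)\le1$. It is a sum of independent nonnegative terms, each at most $4^{-d}e^{C_0\ell}\le e^{-\ell}$. By the Chernoff bound, it deviates from its mean by more than $\epsilon$ with probability at most $2\exp(-\epsilon^2e^\ell/3)=o(1/N)$. A union bound finishes the proof. □

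### 5.2 Additive Grids

To apply Lemma 4, we look for parts of the graph of $f$ that behave like disjoint addition tables.

**Definition 4.** *A* $(k,n)$-grid with error $\Delta$ and gap $\Gamma$ *consists of points $s_{a,x},t_{a,x}\in[0,1]$ and values $\xi_{a,r}\in\mathbb R$, for $a\in[k]$, $x\in[n]$ and $r\in[2n]$, such that*
$$|f(s_{a,x},t_{a',y})-\xi_{a'',r}|\ \begin{cases}\le\Delta&\text{if }a=a'=a''\text{ and }r=x+y,\\ \ge\Gamma\Delta&\text{otherwise.}\end{cases}$$

**Proposition 2.** *For each $K$ there is $\Gamma=\Gamma(f,K)\ge2$ with the following property. Let $0<\eta<1$, and suppose that $f$ has a $(k,n)$-grid with error $h$ and gap $\Gamma$, where $N=kn^2$ is large in terms of $\eta$. Then every linear relaxation with at most $N\exp(-3C_1\sqrt{\log N})$ inequalities contains a point that violates a block inequality of $P_K$ by at least $1-\eta$.*

*Proof.* Encode $(a,x,y)\in[k]\times[n]^2$ as
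$$p=(p_1,p_2,p_3)=(x+na,\ y+na,\ x+y+2na),$$
and let $\mathcal P$ be the set of these $N$ triples. Any two coordinates determine $p$, and each value of a coordinate occurs at most $n\le\sqrt N$ times. Choose $\mathbf j(p)\in E_0$ whose intervals contain $s_{a,x}$, $t_{a,y}$ and $f(s_{a,x},t_{a,y})$.

Since $f$ is Lipschitz, a sufficiently large $\Gamma$ ensures that
$$\big(j_1(p),j_2(p'),j_3(p'')\big)\in E_K\ \Longrightarrow\ p_1+p_2'=p_3''.\tag{6}$$
Taking two of the three triples equal in (6) shows that $j_i(p)$ determines $p_i$.

Fix a feasible lift of each $\mathbf v_{\mathbf j(p)}$. The slacks of an inequality at these lifts form a nonnegative function $g$ on $\mathcal P$. Discard the zero functions, scale the others to probability distributions, and add the uniform distribution to this list.

Put $\epsilon=\eta/33$ and take $S$ from Lemma 4. Call a value of coordinate $i$ *heavy for $g$* if its $g$-probability exceeds $1/S$. The uniform distribution has no heavy values. Let $\mathcal X$ be the set of triples that have two heavy coordinates for the same $g$. There are at most $N/S^3$ inequalities, so $|\mathcal X|\le3S^2\cdot N/S^3\le\epsilon N$.

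Let $\nu_{g,i}$ be the $i$-th marginal of $g$, restricted to the values that are not heavy. Apply Lemma 4 to these measures, and define
$$\rho_i(p):=\mathbb 1[p_i\in B_i]/\beta,\qquad D:=\rho_1+\rho_2+\rho_3-2+3\epsilon+2\cdot\mathbb 1_{\mathcal X}.$$
Outside $\mathcal X$, at least two coordinates are not heavy for $g$. Hence
$$\sum_pg(p)D(p)\ge\sum_{i\in[3]}\nu_{g,i}(\mathbb Z)-2+2g(\mathcal X)\ge0.\tag{7}$$

Let $\mathbb E$ denote the uniform average over $\mathcal P$. We have $|\mathbb E\rho_i-1|\le\epsilon$. Thus $\mathbb ED\ge1$, and $p_i\in B_i$ holds for at most a $2\epsilon$-fraction of the triples. Since $\rho_i$ vanishes when $p_i\notin B_i$,
$$\mathbb E\big[D\cdot\mathbb 1[p_i\notin B_i]\big]\le2(1+\epsilon)-2(1-2\epsilon)+3\epsilon+2\epsilon=11\epsilon.\tag{8}$$

Take the affine combination of the lifts with weights $D(p)/(N\,\mathbb ED)$. It satisfies all equations of the relaxation and, by (7), all inequalities. Let $\bar{\mathbf z}$ be its projection, and put $A_i=\{j_i(p):p_i\in B_i\}$. This triple is $K$-free by (6). As $j_i(p)$ determines $p_i$, inequality (8) gives $\sum_{j\in A_i}\bar z^i_j\ge1-11\epsilon$ for each $i$. The left-hand side of (1) at $\bar{\mathbf z}$ is therefore at least $3-\eta$. □

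A flat function contains one large grid. A general function contains many smaller ones.

**Lemma 5.** *Fix $\Gamma\ge2$ and $\theta>0$. For large $\alpha$, the function $f$ has a $(k,n)$-grid with error $h$, gap $\Gamma$ and $kn^2\ge\alpha^{5/3-\theta}$. If $f$ is flat, it has such a grid with $k=1$ and $n=\Theta(\alpha)$, where the constants also depend on $\Gamma$.*

*Proof.* If $f$ is flat, use Lemma 1 on a small closed square, and let $u_0,v_0$ be the values of $u,v$ at its center. With $\tau=\Gamma h/\min|g'|$, take
$$s_{1,x}=u^{-1}(u_0+x\tau),\quad t_{1,y}=v^{-1}(v_0+y\tau),\quad\xi_{1,r}=g(u_0+v_0+r\tau),$$
and let $n$ be a sufficiently small multiple of $\alpha$.

In general, fix a closed square $R\subset(0,1)^2$ on which $f_sf_t\ne0$. Call points $(s_a,t_a)\in R$, $a\in[k]$, a *$\sigma$-matching* if
$$|f(s_a,t_{a'})-f(s_{a''},t_{a''})|\ge\sigma\qquad\text{unless }a=a'=a''.$$
We alternate two steps, for small $\sigma$.

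*From a $\sigma$-matching to a grid with error $\sigma^3$.* Put $\xi_a=f(s_a,t_a)$ and $\psi_a(r)=r+q_ar^2/2$, where $q_a$ is the value of $f_{st}/(f_sf_t)$ at $(s_a,t_a)$. Let $\tau=2(\Gamma+1)\sigma^3$ and $n=\lfloor c_0\sigma/\tau\rfloor=\Theta(\sigma^{-2})$, with a small constant $c_0$. Set $\xi_{a,r}=\xi_a+\psi_a(r\tau)$, and define $s_{a,x}$ near $s_a$ and $t_{a,y}$ near $t_a$ by
$$f(s_{a,x},t_a)=\xi_{a,x},\qquad f(s_a,t_{a,y})=\xi_{a,y}.$$
These points lie within $O(c_0\sigma)$ of $s_a$ and $t_a$. Taylor's theorem gives
$$f(s_{a,x},t_{a,y})=\xi_a+\psi_a(x\tau)+\psi_a(y\tau)+q_axy\tau^2+O(c_0^3\sigma^3)=\xi_{a,x+y}+O(c_0^3\sigma^3).$$
For small $c_0$, the error is at most $\sigma^3$. Since $\psi_a'\ge1/2$ on the relevant range, the distance to any other $\xi_{a,r}$ is at least $\tau/2-\sigma^3=\Gamma\sigma^3$. If $a,a',a''$ are not all equal, the distance in Definition 4 is at least $\sigma-O(c_0\sigma)\ge\Gamma\sigma^3$.

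*From this grid to a $\sigma^3$-matching.* By Behrend's theorem [4], there is a subset of $[n]$ with $n^{1-o(1)}$ elements in which $x+x'=2x''$ forces $x=x'=x''$. Take the points $(s_{a,x},t_{a,x})$ with $a\in[k]$ and $x$ in this subset. Since $\Gamma\ge2$, they form a $\sigma^3$-matching with $k\sigma^{-2+o(1)}$ points.

Fix $i$ with $3^{-i-1}<\theta$. Start with the center of $R$, which is a $\sigma$-matching for $\sigma=h^{3^{-i-1}}$, and apply both steps $i$ times. The points move by $o(1)$ and so stay in $R$. We obtain an $h^{1/3}$-matching with $k=\alpha^{1/3-3^{-i-1}-o(1)}$ points. A last application of the first step gives a grid with error $h$ and $n=\Theta(\alpha^{2/3})$. □

### 5.3 The Dichotomy

We can now state the lower bounds and combine them with Section 4.

**Theorem 3.** *Fix $K\ge0$, $0<\eta<1$ and $\theta>0$, and let $\alpha$ be large in terms of these and $f$. A linear relaxation contains a point that violates a block inequality of $P_K$ by at least $1-\eta$ whenever*

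*(i) it has at most $\alpha^{5/3-\theta}$ inequalities, or*

*(ii) $f$ is flat and it has at most $\alpha^2\exp(-6C_1\sqrt{\log\alpha})$ inequalities.*

*Proof.* Apply Proposition 2 to the grids of Lemma 5, using $\theta/2$ in case (i), where we may assume $\theta<1$. □

**Corollary 2.** *Let $f$ be as in Section 2.1, and fix $K\ge0$ and $0<\epsilon<1$. The following are equivalent.*

*(a) For some $c>0$ and all $\alpha$, there is a linear relaxation of size $O(\alpha^{2-c})$ that is $\epsilon$-tight for $P_K$.*

*(b) The function $f$ is curved.*

*Proof.* If $f$ is curved, use Theorem 2(i) and $P_0\subseteq P_K$ for large $\alpha$, and the vertex formulation otherwise. If $f$ is flat, use Theorem 3(ii) with $\eta<1-\epsilon$. □

## 6 Conclusion

For bivariate analytic functions with equidistant breakpoints, curvature decides whether all implication cuts can be approximated by a truly subquadratic linear program. The criterion is a single expression in the first three derivatives. It also bears on expression trees built from sums, products and analytic univariate functions. A lowest node that depends on both variables is a sum or product of univariate functions, and hence flat. If this node is discretized, a tight relaxation of it has nearly quadratic size even when the root is curved.

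Several questions remain open. First, our upper bounds are approximate, and we do not know whether $P_0$ has an exact subquadratic formulation for any curved function. Second, for strongly curved functions with the tolerance of Theorem 2(ii), the optimal exponent lies between $5/3$ and $43/22$. By Proposition 1, a polynomial improvement of the second bound in Theorem 1 would lower the upper end. Finally, our results are asymptotic and the constant $c$ is small. Whether bundles help at practical grid sizes would need a computational study.

## References

[1] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[2] M. Aschenbrenner, A. Dolich, D. Haskell, D. Macpherson, and S. Starchenko. Vapnik–Chervonenkis density in some theories without the independence property, I. *Transactions of the AMS*, 368:5889–5949, 2016.

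[3] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89:3–44, 1998.

[4] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32:331–332, 1946.

[5] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. In *46th Allerton Conference*, 2008.

[6] K. Braun, R. Burlacu, T. Kuen, and K. Rolsing. Modeling binary relations in piecewise-linear approximations. Preprint, 2026.

[7] R. Burlacu, P. Gemander, and T. Kuen. The bipartite implication polytope: Conditional relations over multiple sets of binary variables. Preprint, 2024.

[8] A. Carbery, M. Christ, and J. Wright. Multidimensional van der Corput and sublevel set estimates. *Journal of the AMS*, 12:981–1015, 1999.

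[9] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63(4), 2016.

[10] M. Christ. On trilinear oscillatory integral inequalities and related topics. arXiv:2007.12753, 2020.

[11] M. Conforti, M. Di Summa, and Y. Faenza. Balas formulation for the union of polytopes is optimal. *Mathematical Programming*, 180:311–326, 2020.

[12] L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bulletin of the AMS*, 15:189–193, 1986.

[13] G. Elekes and L. Rónyai. A combinatorial problem on polynomials and rational functions. *Journal of Combinatorial Theory, Series A*, 89:1–20, 2000.

[14] J. Feldman, T. Malkin, R. Servedio, C. Stein, and M. Wainwright. LP decoding corrects a constant fraction of errors. *IEEE Transactions on Information Theory*, 53:82–89, 2007.

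[15] B. Green and J. Wolf. A note on Elkin's improvement of Behrend's construction. In *Additive Number Theory*, pages 141–144. Springer, 2010.

[16] T. He and M. Tawarmalani. Extracting structure from functional expressions for continuous and discrete relaxations of MINLP. arXiv:2205.01442, 2022.

[17] J. Huchette and J. P. Vielma. Nonconvex piecewise linear functions: Advanced formulations and simple modeling tools. *Operations Research*, 71(5):1835–1856, 2023.

[18] M.-Q. Pham. On Hausdorff dimensions of $k$-point configuration sets and Elekes–Rónyai type theorems. arXiv:2603.03567, 2026.

[19] O. E. Raz and J. Zahl. On the dimension of exceptional parameters for nonlinear projections, and the discretized Elekes–Rónyai theorem. arXiv:2108.07311, 2021.

[20] J. P. Vielma, S. Ahmed, and G. L. Nemhauser. Mixed-integer models for nonseparable piecewise-linear optimization: Unifying framework and extensions. *Operations Research*, 58(2):303–315, 2010.

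## A Proof of Theorem 1

We write $|\cdot|$ for Lebesgue measure and $C$ for constants depending only on $f$, whose value may change between occurrences. Fix $\rho\in[\alpha^{-1/4},1]$, to be chosen at the end. The notation $X\lesssim Y$ means $X\le C\rho^{-C}Y$.

**Step 1: Reduction to an area bound.** Let $(A_1,A_2,A_3)$ be $0$-free with $A_3\neq\emptyset$. Thin $A_1$ and $A_2$ to one index in each group that they intersect. This does not change which boxes are met. For $i=1,2$, put $\mathcal A_i=\bigcup_{j\in A_i}I_j$. Let $Z$ be a maximal $mh$-separated set of midpoints of the intervals $I_l$ with $l\in A_3$. Freeness gives
$$\operatorname{dist}(f(s,t),Z)\ge h/2\qquad\text{on }\mathcal A_1\times\mathcal A_2.\tag{9}$$
Each box that is met contains a pair $(j_1,j_2)$ whose cell $I_{j_1}\times I_{j_2}$ lies in
$$\mathcal N:=\{(s,t)\in\mathcal A_1\times\mathcal A_2:\operatorname{dist}(f(s,t),Z)\le Cmh\}.$$
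So at most $\alpha^2|\mathcal N|$ boxes are met.

Tile the unit square by dyadic squares with side in $(\rho/2,\rho]$, called *regions*. A region is *regular* if $|H|\ge\rho$ throughout. By the formula for $H$, a regular region satisfies
$$|f_s|,\ |f_t|,\ |\kappa|\ge\rho/C,\qquad|\nabla\phi|\le C/\rho.\tag{10}$$

The other regions lie in $\{|H|\le C\rho\}$. Since $H$ is analytic and not identically zero, every point has a neighborhood on which some derivative of $H$ is bounded away from zero. Compactness and the standard sublevel set estimate [8] then give $|\{|H|\le r\}|=O(r^\vartheta)$ for some $\vartheta>0$. The regions that are not regular thus have total area $O(\rho^\vartheta)$.

Subdivide the regular regions into dyadic squares $I\times J$ of side $\omega=\Theta(\sqrt h)$, called *windows*. Choose $\omega$ so small that, on each window, $f$ differs by at most $h/4$ from its linearization at the center. For large $\alpha$ we have $mh\le\omega\le\rho/2$. Let $a_I$ and $b_J$ be the indicator functions of $\mathcal A_1\cap I$ and $\mathcal A_2\cap J$. By the thinning,
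$$\|a_I\|_2^2,\ \|b_J\|_2^2\le C\omega/m.$$

**Step 2: A single window.** Let $F$ be the linearization of $f$ on $I\times J$, with gradient $(\sigma_1,\sigma_2)$. Let $g$ be the density of the image of the measure $a_I(s)b_J(t)\,ds\,dt$ under $F$. It is supported on an interval of length $O(\omega)$, and its Fourier transform satisfies
$$|\hat g(\zeta)|=|\hat a_I(\sigma_1\zeta)|\,|\hat b_J(\sigma_2\zeta)|.$$
Define the high-frequency energy
$$\mathcal E_{I,J}(\Lambda):=\int_{|\zeta|>\Lambda}|\hat g(\zeta)|^2\,d\zeta.$$

Let $Z'$ be the open $h/4$-neighborhood of $Z$. By (9), $g$ vanishes almost everywhere on $Z'$. For $(s,t)\in\mathcal N\cap(I\times J)$, the shifts $|\tau|\le Cmh$ with $F(s,t)+\tau\in Z'$ have measure at least $h/2$. Therefore
$$\frac h2\,|\mathcal N\cap(I\times J)|\le\int_{|\tau|\le Cmh}\int_{Z'}\big(g(r-\tau)-g(r)\big)\,dr\,d\tau.$$

Since $Z$ is $mh$-separated, only a part of $Z'$ of measure $O(\omega/m)$ contributes to the inner integral. The Cauchy–Schwarz inequality and Plancherel's theorem give
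$$|\mathcal N\cap(I\times J)|^2\le Cm\omega\int\min(1,mh|\zeta|)^2\,|\hat g(\zeta)|^2\,d\zeta=2Cm\omega\int_0^1\mathcal E_{I,J}\Big(\frac r{mh}\Big)\,r\,dr.\tag{11}$$

**Step 3: Summing the energy over all windows.** We claim that, for every $\Lambda>0$,
$$\sum_{I\times J}\mathcal E_{I,J}(\Lambda)\lesssim\frac{\omega}{m^2}\Big(\omega+\frac1{\Lambda\omega}\Big)^{1/2}\log\alpha.\tag{12}$$

For $k\in\mathbb Z$, let $M_I(k)$ be the maximum of $|\hat a_I|^2$ on $[k/\omega,(k+1)/\omega]$. Define $M'_J(k)$ from $b_J$ in the same way. Translating $I$ to be centered at the origin leaves $|\hat a_I|$ unchanged and gives $\|\hat a_I'\|_2\le\pi\omega\|a_I\|_2$. On an interval of length $1/\omega$,
$$\max|\hat a_I|^2\le\omega\int|\hat a_I|^2+2\int|\hat a_I||\hat a_I'|.$$
Summing over the intervals, we obtain
$$\sum_kM_I(k)\le C\omega^2/m,\qquad\sum_kM'_J(k)\le C\omega^2/m.\tag{13}$$

Call $(k,k')$ *active* for a window if some $|\zeta|>\Lambda$ satisfies $\omega\sigma_1\zeta\in[k,k+1]$ and $\omega\sigma_2\zeta\in[k',k'+1]$. For a given pair, these $\zeta$ have measure at most $1/(\omega|\sigma_1|)$. By (10),
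$$\mathcal E_{I,J}(\Lambda)\lesssim\frac1\omega\sum_{(k,k')\text{ active}}M_I(k)M'_J(k').\tag{14}$$

Put $\eta=C\rho^{-1}\big(\omega+1/(\Lambda\omega)\big)$ with a large constant $C$. If $\eta\ge1$, then (12) follows from (13) and (14), as there are at most $\omega^{-2}$ windows. So assume $\eta<1$.

For $|\zeta|>\Lambda$, both $|\omega\sigma_1\zeta|$ and $|\omega\sigma_2\zeta|$ are now at least $8/\eta$. An active pair therefore has $k,k'\ne0$, and $\log|k/k'|$ is within $\eta/2$ of $\log|\sigma_1/\sigma_2|$. By (10), $\phi$ differs from this last value by at most $\eta/2$ on the window. Hence an active pair satisfies
$$\big|\phi(s,t)-\log|k|+\log|k'|\big|\le\eta\qquad\text{on all of }I\times J.\tag{15}$$

We now use the curvature. Let $u,v$ be arbitrary measurable functions, and let $G$ be the subset of a regular region on which $|\phi(s,t)-u(s)+v(t)|\le\eta$. Write $G_s$ for its section at $s$. If $t,t'\in G_s\cap G_{s'}$, the terms $u$ and $v$ cancel in the alternating sum over the four corners. Since $\kappa$ has constant sign on the region,
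$$\frac\rho C\,|s-s'|\,|t-t'|\le|\phi(s,t)-\phi(s',t)-\phi(s,t')+\phi(s',t')|\le4\eta.$$
The Cauchy–Schwarz inequality and $\eta\ge\omega$ yield
$$|G|^2\le\iint|G_s\cap G_{s'}|\,ds\,ds'\le\iint_{[0,1]^2}\min\Big(1,\frac{C\eta}{\rho|s-s'|}\Big)\,ds\,ds'\lesssim\eta\log\alpha.\tag{16}$$

Choose independent random nonzero integers $k_I$ and $k'_J$, one for each interval $I$ and one for each interval $J$. By (13), we can arrange that
$$\Pr(k_I=k)\ge\frac{m\,M_I(k)}{C\omega^2},\qquad\Pr(k'_J=k)\ge\frac{m\,M'_J(k)}{C\omega^2}\qquad\text{for all }k\ne0.$$
Set $u=\log|k_I|$ on $I$ and $v=\log|k'_J|$ on $J$. By (15), every window for which $(k_I,k'_J)$ is active lies, up to its boundary, in the set $G$ of its region. There are $O(\rho^{-2})$ regions. So (16) shows that, for every outcome, the number of such windows is $\lesssim\omega^{-2}\eta^{1/2}\log\alpha$. Taking expectations and using (14), we find
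$$\sum_{I\times J}\mathcal E_{I,J}(\Lambda)\lesssim\frac1\omega\Big(\frac{\omega^2}m\Big)^2\omega^{-2}\eta^{1/2}\log\alpha,$$
which proves (12).

**Step 4: Conclusion.** For $\Lambda=r/(mh)$ with $0<r\le1$, we have $\omega+1/(\Lambda\omega)\le Cm\sqrt h/r$. Combining (11) and (12) with the Cauchy–Schwarz inequality gives
$$\Big(\sum_{I\times J}|\mathcal N\cap(I\times J)|\Big)^2\lesssim\omega^{-2}\cdot m\omega\cdot\frac\omega{m^2}\,(m\sqrt h)^{1/2}\log\alpha=m^{-1/2}h^{1/4}\log\alpha.$$
Consequently, for some constant $C\ge1$, the number of boxes that are met is at most
$$C\alpha^2\big(\rho^\vartheta+\rho^{-C}m^{-1/4}\alpha^{-1/8}\log\alpha\big).$$
The choice $\rho=\alpha^{-1/(16C)}$ proves the first statement. If $f$ is strongly curved, take $\rho=\min(1,\min|H|)$. Then every region is regular, the first term is absent, and the second statement follows. □
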